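\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\sR{\mathbb{R}}
\def\gD{\mathcal{D}}
\def\gE{\mathcal{E}}
\def\gF{\mathcal{F}}
\def\gT{\mathcal{T}}
\def\gX{\mathcal{X}}
\def\Rad{\mathfrak{R}}
\def\Lcon{L_{\mathrm{con}}}
\def\Lhat{\widehat{L}_{\mathrm{con}}}
\def\Lsup{L_{\mathrm{sup}}}
\def\Disc{\mathrm{Disc}}
\def\Gen{\mathrm{Gen}}
\def\Rate{\mathrm{Rate}}
\def\var{\operatorname{var}}
\def\eps{\epsilon}

\title{Curvature and Internal Discrepancy in Contrastive Learning:\\ Fast Rates and Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

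\begin{document}
\maketitle

\begin{abstract}
After contrastive empirical risk minimization, the downstream supervised loss is known to be at most the best contrastive loss in the function class plus two remainders. One is linear in the internal discrepancy. The other has order $\sqrt{p/M}$ for $M$ training tuples and a class of complexity $p$. We improve both for InfoNCE and other strictly curved margin losses, keeping the leading constant equal to one. Without assumptions on the positive pairs, the expected statistical remainder drops to order $p/M$, even for nonconvex and misspecified classes. This requires either normalized representations or an intercept in the linear probe. When positive samples follow the data distribution, the discrepancy term drops to order $d^{1/3}D^{4/3}$, where $d$ is the representation dimension and $D$ is the root-mean-square internal discrepancy. For two augmented views and a number of negatives tending to infinity, its coefficient is at most $3/2$ at every temperature. Lower bounds show that both the statistical rate and the exponents $1/3$ and $4/3$ are optimal.
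\end{abstract}

\section{Introduction}

Contrastive learning trains a representation to tell a positive sample from $k$ negative samples \citep{oord2018}, and the result is judged by a linear classifier fitted afterwards. \citet{saunshi2019} linked the two stages. When positive pairs are independent given their class, Jensen's inequality bounds the loss of the classifier built from class means by the contrastive loss. Later work sharpened the dependence on $k$ and relaxed conditional independence at the price of extra terms, such as the intra-class variance \citep{bao2022,wang2022,zhang2025}.

\citet{wang2026} recently placed many such assumptions under one quantity. Their internal discrepancy $\Disc(f)$ is the average distance between the mean representation of an anchor's positives and the center of its class. Their main theorem states that the empirical minimizer $\widehat f$ over a class $\gF$ satisfies
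\begin{equation}\label{eq:old}
\Lsup(\widehat f)\le \inf_{f\in\gF}\Lcon(f)+\eta\cdot\Disc(\widehat f)+\Gen_M,
\end{equation}
where $\eta$ is a Lipschitz constant and $\Gen_M$ is a Rademacher term that decays no faster than $M^{-1/2}$. Other analyses improve the dependence of the statistical term on $k$ and keep this order in $M$ \citep{lei2023,li2026,whiteley2026}. The optimistic bounds of \citet{lei2023} are faster under a low-noise condition. This leaves \textbf{three questions}:
\begin{enumerate}
\item \textit{Can the statistical term in (\ref{eq:old}) be made faster without a noise condition or a convex function class?}
\item \textit{Must the downstream loss pay linearly for a small internal discrepancy?}
\item \textit{What are the best possible remainders?}
\end{enumerate}

Our answers rest on two gains that the mean-classifier argument leaves unused. If representations vary within classes, Jensen's inequality is strict. If they do not, the mean classifier improves after a small step towards the nearest-center rule. Together these gains dominate the second moment of the centered contrastive loss. They therefore absorb the sampling fluctuations, as well as the first-order effect of the internal discrepancy.

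The paper makes the following contributions:
\begin{itemize}
\item We replace the Rademacher complexity in (\ref{eq:old}) by a smaller offset complexity. For a class of log-covering number $p$, the expected remainder improves from $\sqrt{p/M}$ to $p/M$. A one-term correction of the training loss gives this rate with high probability.
\item We replace $\eta\cdot\Disc$ by a quantity that is never larger and is $O(d^{1/3}\Disc_2^{4/3})$ when positives follow the data distribution. Here $\Disc_2$ is the root-mean-square discrepancy. For two augmented views we obtain absolute constants, for InfoNCE up to an $O(1/k)$ term and for the spectral contrastive loss at every $k$.
\item We prove matching lower bounds. We also show that the fast rate needs curvature, needs an intercept or normalization, and for InfoNCE needs a constant exponential in the inverse temperature.
\end{itemize}

\section{Preliminaries}

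\paragraph{Notation.}
We use the unsupervised setting of \citet{wang2026}. A sample $x\sim\gD$ in $\gX$ has a deterministic label $y$ in a finite set $\gT$. The class prior is $\rho$, and $\rho_{\min}=\min_c\rho_c>0$. Every $f\in\gF$ maps $\gX$ into the ball of radius $R$ in $\sR^d$, and its class means are $\mu_c=\E[f(x)\mid y=c]$. We call $f$ \emph{normalized} if $\|f(x)\|=R$ for all $x$, in which case $R^2$ is the inverse temperature. Minimizers are assumed to exist and suprema to be measurable.

\paragraph{Contrastive Learning.}
A tuple $z$ consists of an anchor $x\sim\gD$, a positive $x^+$ drawn from an arbitrary conditional law given $x$, and $k$ negatives $x_i^-\sim\gD$ independent of each other and of $(x,x^+)$. Its loss is
\[
\ell_f(z)=\psi(a_0,\ldots,a_k),\qquad a_0=f(x)^\top f(x^+),\quad a_i=f(x)^\top f(x_i^-).
\]
We write $\Lcon(f)=\E\ell_f(z)$. The average over $M$ i.i.d.\ tuples $z_1,\ldots,z_M$ is $\Lhat(f)$, and $\widehat f$ minimizes it over $\gF$. On the ball of radius $R$, let $\eta$ be a Lipschitz constant of the loss in $f(x^+)$ and let $\zeta$ be the length of its range.

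\begin{example}[InfoNCE]
The loss of \citet{oord2018} is $\psi(a)=\log(1+\sum_{i=1}^ke^{a_i-a_0})$, with $\eta=R$.
\end{example}
\begin{example}[SpeCL]
The spectral loss of \citet{haochen2021} is $\psi(a)=-2a_0+\frac1k\sum_{i=1}^ka_i^2$.
\end{example}

A distribution is \emph{two-view} if $x$ and $x^+$ are conditionally i.i.d.\ given a latent variable $\bar x$. Two independent augmentations of one image are the standard case. They need not preserve the label.

\paragraph{Supervised Loss and Linear Probing.}
For scores $s_c(x)=w_c^\top f(x)+\beta_c$, the incurred supervised loss of \citet{wang2026} is
\[
h(x,y)=\E_{c_1,\ldots,c_k\sim\rho}\,\psi\bigl(s_y(x),s_{c_1}(x),\ldots,s_{c_k}(x)\bigr),
\]
with the $c_i$ independent. Let $\Lsup(f)$ be the infimum of $\E h(x,y)$ over all $(w_c,\beta_c)$. Let $\Lsup^0(f)$ be the infimum without intercepts, that is, with $\beta_c=0$. The \emph{mean classifier} has $w_c=\mu_c$ and $\beta_c=0$, and it is the classifier used to prove (\ref{eq:old}).

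\section{Refined Internal Discrepancy for Contrastive Learning}

We first describe the losses we treat and refine the internal discrepancy. We then state the generalization bound, and finally remove the temperature from the discrepancy term. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Curvature and Refined Discrepancy}

For $\xi\in\sR^{k+1}$, put $\var(\xi)=\min_{\tau\in\sR}\frac1{k+1}\sum_{j=0}^k(\xi_j-\tau)^2$.

\begin{definition}[Regular Loss]\label{def:regular}
Let $U\ge1$. A loss $\psi$ is $U$-regular if it is a $C^2$ function of the margins $a_i-a_0$ and, on the cube $[-R^2-1,R^2+1]^{k+1}$,
\[
\frac1{Uk}\le\partial_i\psi\le\frac Uk\quad(1\le i\le k),\qquad
\frac{\var(\xi)}U\le\xi^\top\nabla^2\psi\,\xi\le U\var(\xi)\quad(\xi\in\sR^{k+1}).
\]
\end{definition}

By compactness, every $C^2$ function of the margins with positive partial derivatives and positive definite Hessian is regular for some $U$. For InfoNCE, let $q=\mathrm{softmax}(a)$. Then $\partial_i\psi=q_i$ for $i\ge1$, and $\xi^\top\nabla^2\psi\,\xi=\min_\tau\sum_jq_j(\xi_j-\tau)^2$. On the cube, each $q_j$ is within a factor $e^{2R^2+2}$ of $1/(k+1)$. Hence $U=2e^{2R^2+2}$ works for every $k$.

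We write $X\lesssim Y$ for $X\le(2U(1+R))^{O(1)}Y$, with an absolute constant in the exponent. We fix $K$ to be a sufficiently large absolute power of $2U(1+R)$. For InfoNCE these factors are $e^{O(1+R^2)}$, independent of $k$, $d$, $\gF$ and the data.

Let $\nu(x)=\E[f(x^+)\mid x]-\mu_y$. The internal discrepancy is $\Disc(f)=\E\|\nu(x)\|$, and we set $\Disc_2(f)=(\E\|\nu(x)\|^2)^{1/2}$.

\begin{definition}[Refined Internal Discrepancy]
With the infimum taken over all $u:\gX\to\sR^d$ such that $\E u(x)=0$, define
\[
\Omega(f)=\inf_u\Bigl\{\eta\,\E\|\nu(x)-u(x)\|+Kd^{1/3}\bigl(\E\|u(x)\|^2\bigr)^{2/3}\Bigr\}.
\]
\end{definition}

\paragraph{Association with Internal Discrepancy.}
Taking $u=0$ shows that $\Omega(f)\le\eta\cdot\Disc(f)$ always. Every assumption that controls $\Disc$ therefore controls $\Omega$. If $x^+$ has marginal law $\gD$, then $\E\nu(x)=0$ and $u=\nu$ is also allowed, so
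\begin{equation}\label{eq:omega}
\Omega(f)\le\min\bigl\{\eta\cdot\Disc(f),\;Kd^{1/3}\Disc_2(f)^{4/3}\bigr\}.
\end{equation}

\subsection{Curvature-Aware Generalization Bound}

Center the loss at its value for a constant representation, and put
\[
\bar\ell_f=\ell_f-\psi(0),\qquad V(f)=\E\bar\ell_f(z)^2,\qquad \kappa=k+\frac1{k\rho_{\min}}.
\]
Our starting point is a population inequality in which $V(f)$ has a negative sign.

\begin{theorem}\label{thm:population}
For a $U$-regular loss, any data distribution and any $f\in\gF$,
\begin{equation}\label{eq:population}
\Lsup(f)\le\Lcon(f)+\Omega(f)-\frac{V(f)}{K\kappa}.
\end{equation}
If $x^+\sim\gD$, the subtracted term may also be replaced by $V(f)^2/(Kd)$. If $f$ is normalized, both statements hold for $\Lsup^0(f)$, with $\kappa$ replaced by $k+d/\rho_{\min}$.
\end{theorem}

The classifier is explicit. It is the better of the mean classifier and
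\begin{equation}\label{eq:classifier}
s_c(x)=(1+t)\mu_c^\top f(x)-\frac t2\|\mu_c\|^2,\qquad t=\frac1{8U^2(1+R^2)}.
\end{equation}
For the statement about $\Lsup^0$, the intercept in (\ref{eq:classifier}) is dropped.

To use the negative term, we adopt the offset Rademacher complexity of \citet{liang2015}, with a population quadratic term as in \citet{kanade2022}. For independent uniform signs $\sigma_j$, let
\[
\Rad_M(\lambda)=\E\sup_{f\in\gF}\Bigl\{\frac2M\sum_{j=1}^M\sigma_j\bar\ell_f(z_j)-\lambda V(f)\Bigr\}.
\]

\begin{theorem}[Generalization Bound]\label{thm:main}
For a $U$-regular loss, any data distribution and any class $\gF$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Lsup(\widehat f)\le\inf_{f\in\gF}\Lcon(f)+\Omega(\widehat f)+\Rad_M\Bigl(\frac1{K\kappa}\Bigr)+\zeta\sqrt{\frac{2\log(1/\delta)}M}.
\end{equation}
The inequality also holds in expectation without its last term. For normalized representations, both statements hold for $\Lsup^0$ with $\kappa=k+d/\rho_{\min}$.
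\end{theorem}

We have $\Rad_M(\lambda)\le\Rad_M(0)$, and $\Rad_M(0)$ is twice the expected Rademacher complexity of the loss class. The term $\Gen_M$ in (\ref{eq:old}) bounds the empirical version of this complexity by vector contraction and adds a confidence term of the same order as ours. Thus, up to absolute constants, (\ref{eq:main}) is never weaker than (\ref{eq:old}). To quantify the gain, write
\[
\gE(f)=\Lsup(f)-\inf_{f'\in\gF}\Lcon(f')-\Omega(f).
\]

\begin{corollary}[Fast Rates]\label{cor:rates}
Let the loss be $U$-regular. Suppose $\gF$ has a subset $\gF_0$ of size at most $e^p$, $p\ge1$, such that every $\ell_f$ is uniformly within $1/M$ of $\ell_{f_0}$ for some $f_0\in\gF_0$. For $0<\eps\le1$, define
\[
\Rate(\eps)=\begin{cases}
\min\{\sqrt\eps,\ \kappa\eps,\ d^{1/3}\eps^{2/3}\}&\text{if }x^+\sim\gD,\\
\min\{\sqrt\eps,\ \kappa\eps\}&\text{otherwise.}
\end{cases}
\]

(i) If $p\le M$, then $\E\,\gE(\widehat f)\lesssim\Rate(p/M)$.

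(ii) Let $\eps=(p+\log(2/\delta))/M\le1$ and $\lambda=\eps/(K\Rate(\eps))$. With probability at least $1-\delta$, every minimizer $\widetilde f\in\gF$ of $\sum_j\bigl(\bar\ell_f(z_j)-\frac\lambda2\bar\ell_f(z_j)^2\bigr)$ satisfies $\gE(\widetilde f)\lesssim\Rate(\eps)$.

For normalized representations, both parts hold for $\Lsup^0$ with $\kappa=k+d/\rho_{\min}$.
\end{corollary}

\paragraph{Remark.}
A finite class has $p=\max\{1,\log|\gF|\}$, and a network that is Lipschitz in $n$ bounded parameters has $p=O(n\log M)$. The corollary does not say that $\Lcon(\widehat f)-\inf_\gF\Lcon$ decays fast. That difference can have order $M^{-1/2}$, as is usual for rules that select from a nonconvex class \citep{juditsky2008}. In supervised learning, fast rates are recovered by leaving the class \citep{audibert2007}. Here the linear probe plays this role, since it gains back what the selection loses.

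\subsection{A Temperature-Free Discrepancy Term}

For InfoNCE, the coefficient in (\ref{eq:old}) is $R$ and the one in (\ref{eq:omega}) is $K$. Both diverge at low temperature. For two augmented views, a different argument gives an absolute coefficient.

\begin{theorem}\label{thm:temperature}
For a two-view distribution and any $f\in\gF$, write $D=\Disc_2(f)$.

(i) For InfoNCE,
\[
\Lsup(f)\le\Lcon(f)+\min\Bigl\{\frac32d^{1/3}D^{4/3},\ \frac d2+\frac d2\log\Bigl(1+\frac{D^2}d\Bigr)\Bigr\}+\frac{e^{2R^2}+|\gT|}k.
\]

(ii) For SpeCL, the mean classifier gives $\Lsup^0(f)\le\Lcon(f)+3d^{1/3}D^{4/3}$.
\end{theorem}

The proof of (\ref{eq:old}) shows that $\Lcon(\widehat f)\le\inf_\gF\Lcon+\Gen_M$ with high probability. These remainders, evaluated at $\widehat f$, may therefore replace $\eta\cdot\Disc(\widehat f)$ in (\ref{eq:old}). In part (i), the radius enters only through a term that vanishes as $k\to\infty$.

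\section{On the Optimality of the Bounds}

\subsection{The Statistical Rate and the Discrepancy Exponents}

All three regimes of Corollary~\ref{cor:rates} occur, even if the larger discrepancy term of (\ref{eq:old}) is granted.

\begin{theorem}\label{thm:lower}
Consider InfoNCE. For each $R>0$ there are $C_R,p_R>0$ with the following property. Let $k,d,\rho$ be arbitrary, let $p_R\le\log n\le M$, and put $\eps=(\log n)/M$. There is a class $\gF$ of $n$ representations such that, for every rule selecting $\widehat f\in\gF$ from $M$ tuples, some two-view distribution with class prior $\rho$ satisfies
\[
\E\bigl[\Lsup(\widehat f)-R\cdot\Disc(\widehat f)\bigr]-\min_{f\in\gF}\Lcon(f)\ge C_R\min\{\sqrt\eps,\ k\eps,\ d^{1/3}\eps^{2/3}\}.
\]
\end{theorem}

If $k\ge\rho_{\min}^{-1/2}$, then $\kappa\le2k$. In this range, Corollary~\ref{cor:rates}(i) is optimal jointly in $M$, $p$, $k$ and $d$, up to a factor depending only on $R$. We do not claim that the dependence on $\rho_{\min}$ is optimal for smaller $k$.

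\citet{wang2026} showed that their discrepancy term is asymptotically attained when $\Disc(f)=R$ and the dimension is large. The next result covers small discrepancies in every dimension.

\begin{proposition}\label{prop:exponent}
Consider InfoNCE with arbitrary $k$, $\rho$ and $R$.

(i) Let $d\ge1$, $0<D\le\min\{R,\sqrt d/2\}$ and $m=\min\{RD,d^{1/3}D^{4/3}\}$. There are a two-view distribution and an $f$ with $\Disc(f)=\Disc_2(f)=D$ such that
\[
\Lsup(f)-\Lcon(f)\ge\log\frac{1+k}{1+ke^{-m/4}}\ge\frac{\min\{1,m\}}{16}.
\]

(ii) For $d=1$ and every sufficiently small $D>0$, there are a two-view distribution and an $f$ with $\Disc(f)=D$ and $\Lsup(f)-\Lcon(f)\ge\frac{1-e^{-R^2}}{8R}D$.
\end{proposition}

Part (i) shows that the exponents $1/3$ and $4/3$ are optimal. Combine it with Theorem~\ref{thm:temperature} and the bound $\Omega\le R\cdot\Disc_2$. In the stated range of $D$, the worst gap over two-view distributions with $\Disc_2=D$ then lies between $m/4$ and $3m/2$ as $k\to\infty$. Part (ii) explains the second moment in $\Omega$: no superlinear bound holds in terms of $\Disc$ alone.

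\subsection{Necessity of the Conditions}

\begin{proposition}\label{prop:necessity}
Let $k=d=1$ and $|\gT|=3$. In each case below there is a class of two representations with the following property. For every $M$ and every selection rule, there is a two-view distribution with $\rho_{\min}\ge1/4$ and $\Disc\equiv0$ on $\gF$ such that:

(i) for InfoNCE, $\E\Lsup(\widehat f)-\min_\gF\Lcon\ge\frac1{52\sqrt M}-e^{-2R^2}$;

(ii) for the hinge loss $\psi(a)=\max\{0,1+a_1-a_0\}$ and $R\ge1$, $\E\Lsup(\widehat f)-\min_\gF\Lcon\ge\frac1{36\sqrt M}$;

(iii) for InfoNCE and $R\ge2$, $\E\Lsup^0(\widehat f)-\min_\gF\Lcon\ge C/\sqrt M$ with an absolute constant $C>0$.
\end{proposition}

For large $R$, take $M=\lfloor e^{4R^2}/104^2\rfloor$ in (i). The coefficient of any $1/M$ bound must then be at least a constant multiple of $e^{2R^2}$. By (ii), convexity and Lipschitzness alone cannot give a fast rate. By (iii), the intercept cannot be removed for unnormalized representations.

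\section{Conclusion}

For curved contrastive losses, the passage from the contrastive loss to a linear probe has enough slack to improve both remainders in the internal discrepancy bound. The statistical remainder becomes linear in $p/M$, and the discrepancy enters with exponent $4/3$. Both orders are optimal for InfoNCE. The exact exponential growth of $K$ remains open, as does the best form of Theorem~\ref{thm:temperature}(i) for few negatives.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Curvature-Aware Generalization Bounds}

\subsubsection{Proof of Theorem~\ref{thm:population}}

Fix $f$. Let $c_0=y$, let $c_i$ be the label of $x_i^-$, and put $\bar\mu=\E f(x)$. Let $g$ be $f$ minus its class mean, so that $g(x)=f(x)-\mu_y$. Define vectors in $\sR^{k+1}$ by
\[
b_j=f(x)^\top\mu_{c_j},\qquad \xi_j=a_j-b_j,\qquad \chi_j=g(x)^\top\mu_{c_j},
\]
and set
\[
G=\E\|g(x)\|^2,\qquad B=\E\|\mu_{c_1}-\mu_y\|^2,\qquad P=\E\xi_0^2,\qquad N=\E\xi_1^2.
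\]
Then $\E\|f(x)-\bar\mu\|^2=G+B/2$ and $\xi_1=f(x)^\top g(x_1^-)$. With $\Sigma=\E g(x)g(x)^\top$, independence gives
\[
N=\operatorname{tr}\bigl((\Sigma+\E\mu_y\mu_y^\top)\Sigma\bigr)=\|\Sigma\|_F^2+\E\chi_1^2.
\]
We have $\operatorname{tr}\Sigma=G$. Given $x$, the event $c_1=y$ has probability at least $\rho_{\min}$. Hence
\begin{equation}\label{eq:N}
G^2\le dN,\qquad \E\chi_1^2\le N,\qquad \E\chi_0^2\le N/\rho_{\min}.
\end{equation}
Since $\psi$ depends only on margins, $\nabla\psi^\top\omega=\sum_{i\ge1}\partial_i\psi\cdot(\omega_i-\omega_0)$ for every $\omega\in\sR^{k+1}$. We also use $\var(\omega)\le\frac1k\sum_{i\ge1}(\omega_i-\omega_0)^2$.

\emph{Step 1: the gain in Jensen's inequality.}
The mean classifier has risk $H_0=\E\psi(b)$. By regularity,
\[
\psi(a)\ge\psi(b)+\nabla\psi(b)^\top\xi+\frac{\var(\xi)}{2U}.
\]
Given $(x,c_1,\ldots,c_k)$, the vector $b$ is fixed and the $\xi_j$ are independent. The conditional mean of $\xi_0$ is $f(x)^\top\nu(x)$, and that of every other $\xi_i$ is zero. Therefore
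\[
\E\var(\xi)=\frac k{(k+1)^2}(P+kN)\ge\frac14\Bigl(\frac Pk+N\Bigr).
\]
Put $\varphi(x)=-\E[\partial_0\psi(b)\mid x]\in[0,U]$ and $A=\E[\varphi(x)f(x)^\top\nu(x)]$. Taking expectations gives
\begin{equation}\label{eq:step1}
\Lcon(f)+A-H_0\ge\frac{P/k+N}{8U}.
\end{equation}

\emph{Step 2: the gain from the classifier.}
The classifier (\ref{eq:classifier}) has risk $H_1=\E\psi(b+t\omega)$, where $\omega_j=b_j-\frac12\|\mu_{c_j}\|^2$. Since $|t\omega_j|\le1$, its scores stay in the cube of Definition~\ref{def:regular}. Moreover,
\begin{equation}\label{eq:direction}
\omega_i-\omega_0=\Bigl(f(x)-\frac{\mu_{c_i}+\mu_y}2\Bigr)^{\!\top}(\mu_{c_i}-\mu_y)=\chi_i-\chi_0-\frac12\|\mu_{c_i}-\mu_y\|^2.
\end{equation}
The middle expression gives $\E\var(\omega)\le4R^2B$. Put $Q=\E\nabla\psi(b)^\top\chi$. The last expression in (\ref{eq:direction}), Taylor's formula and the choice of $t$ give
\begin{equation}\label{eq:step2}
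H_1\le H_0+t\Bigl(Q-\frac B{2U}\Bigr)+2t^2UR^2B\le H_0+t\Bigl(Q-\frac B{4U}\Bigr).
\end{equation}
The vector $b-\chi=(\mu_y^\top\mu_{c_j})_j$ depends only on the labels, and $\chi$ has mean zero given the labels. Hence
\begin{equation}\label{eq:Q}
Q=\E\bigl(\nabla\psi(b)-\nabla\psi(b-\chi)\bigr)^{\!\top}\chi\le U\,\E\var(\chi)\le U\min\{\kappa N,\,4R^2G\}.
\end{equation}
The first entry of the minimum follows from $\var(\chi)\le\frac1{k+1}\sum_j\chi_j^2$ and (\ref{eq:N}). The second follows from $|\chi_i-\chi_0|\le2R\|g(x)\|$.

\emph{Step 3: the total gain controls $V(f)$.}
Let $\Delta=\Lcon(f)+A-\min\{H_0,H_1\}$. By (\ref{eq:step1}), both $\Delta\ge(P/k+N)/(8U)$ and $\Delta\ge H_0-H_1$ hold. With (\ref{eq:step2}) and (\ref{eq:Q}), this yields
\begin{equation}\label{eq:controls}
P\lesssim k\Delta,\qquad N\lesssim\Delta,\qquad B\lesssim\kappa\Delta,\qquad B\lesssim\Delta+G.
\end{equation}
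The last relation says that $B\lesssim\Delta$ or $B\lesssim G$. Since $B\le4R^2$ and $G^2\le dN$, either case gives
\begin{equation}\label{eq:total}
(B+G)^2\lesssim d\Delta.
\end{equation}
The gradient bound gives $|\bar\ell_f|\le\frac Uk\sum_{i\ge1}|a_i-a_0|$. In particular, $\zeta\le4UR^2$. Since $a_1-a_0=\xi_1-\xi_0+b_1-b_0$, it also gives
\begin{equation}\label{eq:V}
V(f)\le U^2\E(a_1-a_0)^2\le3U^2\bigl(P+N+\E(b_1-b_0)^2\bigr).
\end{equation}
As $\E(b_1-b_0)^2\le R^2B$, we conclude from (\ref{eq:controls}) that $V(f)\lesssim\kappa\Delta$. If $x^+\sim\gD$, then
\[
\E(a_1-a_0)^2\le R^2\E\|f(x_1^-)-f(x^+)\|^2=R^2(2G+B),
\]
and (\ref{eq:total}) gives $V(f)^2\lesssim d\Delta$.

\emph{Step 4: the discrepancy term.}
The vector $\partial_0\psi(b)f(x)$ is a gradient of the loss in the positive representation, so $\|\varphi(x)f(x)\|\le\eta$. Let $\varphi_0=-\partial_0\psi(0)$. Integrating the Hessian from $0$ to $b$ and applying Cauchy--Schwarz to this positive semidefinite form gives $|\partial_0\psi(b)-\partial_0\psi(0)|\le U\var(b)^{1/2}$. Thus $\E(\varphi-\varphi_0)^2\le U^2R^2B$. By (\ref{eq:total}),
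\[
\E\|\varphi f-\varphi_0\bar\mu\|^2=\E\|\varphi(f-\bar\mu)+(\varphi-\varphi_0)\bar\mu\|^2\lesssim G+B\lesssim\sqrt{d\Delta}.
\]
For any $u$ with $\E u(x)=0$, it follows that
\[
\E[\varphi f^\top u]=\E[(\varphi f-\varphi_0\bar\mu)^\top u]\lesssim\Delta^{1/4}d^{1/4}\bigl(\E\|u\|^2\bigr)^{1/2}.
\]
Young's inequality with exponents $4$ and $4/3$ now gives $\E[\varphi f^\top u]\le\Delta/2+Kd^{1/3}(\E\|u\|^2)^{2/3}$. Also $\E[\varphi f^\top(\nu-u)]\le\eta\E\|\nu-u\|$. Adding these and minimizing over $u$ gives $A\le\Omega(f)+\Delta/2$. Hence
\[
\Lsup(f)\le\min\{H_0,H_1\}=\Lcon(f)+A-\Delta\le\Lcon(f)+\Omega(f)-\Delta/2.
\]
Step 3 now proves the first two statements.

\emph{Step 5: normalized representations.}
Here $v_c=R^2-\|\mu_c\|^2$ is nonnegative and $\E v_y=G$. Repeat Step 2 with $\omega=b$, which uses no intercept. We still have $\E\var(\omega)\le4R^2B$, and (\ref{eq:direction}) becomes
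\begin{equation}\label{eq:normalized}
b_i-b_0=\chi_i-\chi_0-\frac12\|\mu_{c_i}-\mu_y\|^2+\frac12(v_y-v_{c_i}).
\end{equation}
So (\ref{eq:step2}) holds with $Q+UG/2$ in place of $Q$. Define $\Delta$ using this new $H_1$. Every relation in (\ref{eq:controls}) except $B\lesssim\kappa\Delta$ remains valid. Hence so do (\ref{eq:total}), Step 4, and the bound on $V(f)^2$ when $x^+\sim\gD$.

It remains to bound $V(f)$. Put $\tilde v_c=v_c+\|\mu_c-\bar\mu\|^2$. Equation (\ref{eq:normalized}) gives $|b_1-b_0|\le|\chi_0|+|\chi_1|+\tilde v_y+\tilde v_{c_1}$. Also
\[
\E\tilde v_y^2\le\frac{(\E\tilde v_y)^2}{\rho_{\min}}\le\frac{(B+G)^2}{\rho_{\min}}.
\]
By (\ref{eq:N}) and (\ref{eq:total}), $\E(b_1-b_0)^2\lesssim d\Delta/\rho_{\min}$. Then (\ref{eq:V}) gives $V(f)\lesssim(k+d/\rho_{\min})\Delta$. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

For $\lambda\ge0$, define
\[
Z_\lambda=\sup_{f\in\gF}\bigl\{\Lcon(f)-\Lhat(f)-\lambda V(f)\bigr\}+\inf_{f\in\gF}\Lhat(f).
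\]
Empirical optimality gives $\Lcon(\widehat f)-\lambda V(\widehat f)\le Z_\lambda$. By symmetrization with an independent sample $(z_j')$, the expectation of the supremum is at most
\[
\E\sup_{f\in\gF}\Bigl\{\frac1M\sum_j\sigma_j\bigl(\bar\ell_f(z_j')-\bar\ell_f(z_j)\bigr)-\lambda V(f)\Bigr\}\le\Rad_M(\lambda).
\]
The last step splits $\lambda V(f)$ equally between the two samples. Since $\E\inf_\gF\Lhat\le\inf_\gF\Lcon$, we obtain
\begin{equation}\label{eq:Z}
\E\bigl[\Lcon(\widehat f)-\lambda V(\widehat f)\bigr]\le\E Z_\lambda\le\inf_{f\in\gF}\Lcon(f)+\Rad_M(\lambda).
\end{equation}
Changing one tuple changes $Z_\lambda$ by at most $2\zeta/M$. By McDiarmid's inequality, $Z_\lambda\le\E Z_\lambda+\zeta\sqrt{2\log(1/\delta)/M}$ with probability at least $1-\delta$. Take $\lambda=1/(K\kappa)$ and apply Theorem~\ref{thm:population} to $\widehat f$. \qed

\subsubsection{Proof of Corollary~\ref{cor:rates}}

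We may assume $K\ge1+\zeta^2$. In part (i), put $\eps=p/M$. In both parts, let $\lambda=\eps/(K\Rate(\eps))$. According to which term attains the minimum in $\Rate$, the number $K\lambda$ equals $1/\kappa$, $\sqrt\eps$ or $(\eps/d)^{1/3}$. In particular, $\lambda\le1$ and $\lambda\zeta\le1$. For every $f\in\gF$, Theorem~\ref{thm:population} gives
\begin{equation}\label{eq:lambda}
\Lsup(f)-\Omega(f)\le\Lcon(f)-\lambda V(f)+\Rate(\eps).
\end{equation}
The first case is (\ref{eq:population}). The second uses $\lambda V\le\lambda\zeta^2\le\sqrt\eps$. The third uses $\lambda V-V^2/(Kd)\le Kd\lambda^2/4\le d^{1/3}\eps^{2/3}$.

(i) Let $X_f$ be the expression maximized in $\Rad_M(\lambda)$. Since $\cosh s\le1+s^2$ for $|s|\le1$,
\[
\E e^{\lambda MX_f/4}=\bigl(\E\cosh(\lambda\bar\ell_f/2)\bigr)^Me^{-M\lambda^2V(f)/4}\le1.
\]
Hence $\E\max_{f\in\gF_0}X_f\le4p/(\lambda M)$. Replacing $f$ by its approximant in $\gF_0$ changes $X_f$ by at most $(2+2\lambda\zeta)/M$. Thus $\Rad_M(\lambda)\le8\eps/\lambda=8K\Rate(\eps)$. Now combine (\ref{eq:Z}) and (\ref{eq:lambda}).

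(ii) Let $T_f=\bar\ell_f-\frac\lambda2\bar\ell_f^2$, and let $\widehat T_f$ be its empirical mean. We have $|T_f|\le\frac32|\bar\ell_f|$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
\[
\log\E e^{\pm\frac\lambda5(T_f-\E T_f)}\le\frac{9\lambda^2}{100}V(f)\le\frac\lambda5\cdot\frac{\lambda V(f)}2.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta$, every $f\in\gF_0$ satisfies $|\widehat T_f-\E T_f|\le\lambda V(f)/2+5\eps/\lambda$. As $T_f$ is a $2$-Lipschitz function of $\bar\ell_f$, extending this to $\gF$ costs at most $5/M\le5\eps/\lambda$. Recall that $\E T_f=\Lcon(f)-\psi(0)-\lambda V(f)/2$. On this event, for all $f\in\gF$,
\[
\Lcon(\widetilde f)-\lambda V(\widetilde f)\le\psi(0)+\widehat T_{\widetilde f}+\frac{10\eps}\lambda\le\psi(0)+\widehat T_f+\frac{10\eps}\lambda\le\Lcon(f)+\frac{20\eps}\lambda.
\]
The claim follows from (\ref{eq:lambda}). The normalized case uses the last statement of Theorem~\ref{thm:population} in the same way. \qed

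\subsection{The Temperature-Free Bound}

The next lemma expresses a Gaussian extremal property. \citet{zou2026} proved a closely related inequality for information-constrained self-couplings, and we do not claim the extremal phenomenon as new. We give a direct proof of the form that we use.

\begin{lemma}\label{lem:gaussian}
Let $X$ be a bounded random vector in $\sR^d$, and let $\Lambda(v)=\log\E e^{v^\top X}$. For $0\le r<1$,
\[
\E\Lambda(X)\ge r\,\E\|X\|^2+(1-r)\|\E X\|^2+\frac d2\log(1-r^2).
\]
\end{lemma}
\begin{proof}
Put $\mu=\E X$ and let $Y\sim\mathcal N((1-r)\mu,rI)$. Let $X'$ and $Y'$ be copies of $X$ and $Y$, with all four independent. The kernel $e^{u^\top v}$ is positive semidefinite. Cauchy--Schwarz for the associated inner product of measures gives
\[
\bigl(\E e^{X^\top Y-\Lambda(X)/2}\bigr)^2\le\E e^{X^\top X'-\Lambda(X)/2-\Lambda(X')/2}\cdot\E e^{Y^\top Y'}.
\]
To justify this for unbounded $Y$, restrict its law to a ball and use monotone convergence.

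The first factor on the right is at most one, because $e^{-\Lambda(X)/2-\Lambda(X')/2}\le\frac12(e^{-\Lambda(X)}+e^{-\Lambda(X')})$. The second is a Gaussian integral equal to $(1-r^2)^{-d/2}e^{(1-r)\|\mu\|^2}$. Integrating out $Y$ and applying Jensen's inequality in $X$ shows that the left side is at least
\[
\exp\bigl(2(1-r)\|\mu\|^2+r\,\E\|X\|^2-\E\Lambda(X)\bigr).
\]
Taking logarithms proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:temperature}}

We keep the notation $g,G,N,H_0$ from the proof of Theorem~\ref{thm:population}. For a two-view distribution, let $F=\E[f(x)\mid\bar x]$. Then $\E a_0=\E\|F\|^2$ and $\mu_y+\nu(x)=\E[F\mid x]$. By Jensen's inequality,
\[
\E f^\top(\mu_y+\nu)=\E a_0\ge\E\|\mu_y+\nu\|^2.
\]
Substituting $f=\mu_y+g$ and using $\E g^\top\mu_y=0$ gives $\E\mu_y^\top\nu\le\E g^\top\nu-D^2$. Consequently,
\begin{equation}\label{eq:twoview}
\E f^\top\nu\le2\,\E g^\top\nu-D^2\le2\sqrt G\,D-D^2.
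\end{equation}

For SpeCL, expanding the square gives $H_0-\Lcon(f)=2\E f^\top\nu-N$. By (\ref{eq:N}) and (\ref{eq:twoview}), this is at most $4\sqrt G\,D-G^2/d$. The maximum over $G\ge0$ is $3d^{1/3}D^{4/3}$, which proves (ii).

For (i), we first separate the effect of finite $k$. Estimates of this type appear in \citet{wang2026} and \citet{whiteley2026}. Let $\Lambda(v)=\log\E e^{v^\top f(x)}$. For $\vartheta=(w_c,\beta_c)_{c\in\gT}$, let
\[
\widetilde L(\vartheta)=\E\log\sum_c\rho_ce^{s_c(x)-s_y(x)}.
\]
By Jensen's inequality, $h\le\log(1+k\sum_c\rho_ce^{s_c-s_y})$. This sum is at least $\rho_y$, so
\begin{equation}\label{eq:sup-k}
\Lsup(f)\le\log k+\inf\widetilde L+|\gT|/k.
\end{equation}
Given $x$, the average $Z=\frac1k\sum_{i\ge1}e^{a_i}$ has mean $m=e^{\Lambda(f(x))}$ and variance at most $e^{R^2}m/k$. Also $Z\ge e^{-R^2}$, and
\[
\log\frac Zm\ge1-\frac mZ=\frac{Z-m}m-\frac{(Z-m)^2}{mZ}.
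\]
Since $\ell_f\ge\log k+\log Z-a_0$ and $\E a_0=\E\|\mu_y\|^2+\E f^\top\nu$, we obtain
\begin{equation}\label{eq:con-k}
\Lcon(f)\ge\log k+\E\Lambda(f(x))-\E\|\mu_y\|^2-\E f^\top\nu-e^{2R^2}/k.
\end{equation}

Next we apply Lemma~\ref{lem:gaussian} within the classes predicted by a nearly optimal probe. For $\tau>0$, let $\vartheta$ minimize $\widetilde L(\vartheta)+\frac\tau2\|\vartheta\|^2$. Since $\widetilde L(0)=0$ and $\widetilde L\ge\E\log\rho_y\ge-\log|\gT|$, we have $\tau\|\vartheta\|^2\le2\log|\gT|$. Hence $\nabla\widetilde L(\vartheta)=-\tau\vartheta\to0$ as $\tau\to0$.

Given $x$, draw a label $y'$ with probabilities $q_c(x)\propto\rho_ce^{s_c(x)}$, and let $\rho'$ be its marginal law. The components of $\nabla\widetilde L(\vartheta)$ are $\rho_c'-\rho_c$ and $\E[f(x)\mathbb I(y'=c)]-\rho_c\mu_c$. Therefore
\begin{equation}\label{eq:moment}
\E\bigl\|\E[f(x)\mid y']\bigr\|^2\longrightarrow\E\|\mu_y\|^2\qquad(\tau\to0).
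\end{equation}
Put $I=\E\log(q_{y'}(x)/\rho'_{y'})$. The identity $\log\sum_c\rho_ce^{s_c}=s_{y'}-\log(q_{y'}/\rho_{y'})$ gives
\[
\inf\widetilde L\le\widetilde L(\vartheta)=\vartheta^\top\nabla\widetilde L(\vartheta)-I-\mathrm{KL}(\rho'\|\rho)\le-I.
\]
Let $\Lambda_c(v)=\log\E[e^{v^\top f(x)}\mid y'=c]$, so that $e^{\Lambda}=\sum_c\rho_c'e^{\Lambda_c}$. Jensen's inequality with weights $q_c(x)$ yields
\[
\E\Lambda(f(x))\ge\E\Lambda_{y'}(f(x))-I\ge\E\Lambda_{y'}(f(x))+\inf\widetilde L.
\]
Apply Lemma~\ref{lem:gaussian} conditionally on $y'$ and let $\tau\to0$. By (\ref{eq:moment}) and $\E\|f\|^2=\E\|\mu_y\|^2+G$,
\[
\E\Lambda(f(x))\ge\inf\widetilde L+\E\|\mu_y\|^2+rG+\frac d2\log(1-r^2).
\]
Combining this with (\ref{eq:twoview}), (\ref{eq:sup-k}) and (\ref{eq:con-k}) gives
\[
\Lsup(f)-\Lcon(f)-\frac{e^{2R^2}+|\gT|}k\le2\sqrt G\,D-D^2-rG-\frac d2\log(1-r^2).
\]
If $D=0$, take $r=0$. Otherwise write $r=w/(1+w)$ with $w>0$. Since $2\sqrt G\,D-rG\le D^2/r$, the right side is at most
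\[
\frac{D^2}w+\frac d2\log\Bigl(1+\frac{w^2}{1+2w}\Bigr).
\]
The logarithm is at most $\min\{w^2,\log(1+w/2)\}$. The choices $w=(D^2/d)^{1/3}$ and $w=2D^2/d$ give the two bounds. \qed

\subsection{The Optimality of the Bounds}

We use the following fact about InfoNCE:
\begin{equation}\label{eq:chance}
\text{if $f(x)$ is independent of $y$, then }\Lsup(f)=\log(1+k).
\end{equation}
Indeed, for any probe the $k+1$ scores are then exchangeable. The softmax weight of the target has mean $1/(k+1)$, so Jensen's inequality gives $\E h\ge\log(1+k)$. The zero probe attains this value. We also write $\phi(s)=\log\frac{1+ke^s}{1+k}$, and note that
\begin{equation}\label{eq:phi}
-\phi(-s)\ge\frac k{k+1}(1-e^{-s})\ge\frac{1-e^{-s}}2\qquad(s\ge0).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $x=(y,j,\sigma)$ have independent components. Here $y\sim\rho$, and $\sigma$ is uniform on $\{\pm1\}^n$. The index $j$ equals $0$ with probability $1-\pi$ and is otherwise uniform on $\{1,\ldots,d\}$. Let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis and $\mathbf e_0=0$. The class consists of $f_i(x)=R\sigma_i\mathbf e_j$ for $1\le i\le n$.

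Under the distribution $\mathbb P_i$, a view of a point keeps $y$ and $j$. If $j\ne0$, it keeps $\sigma_i$ with probability $\sqrt\theta$. All signs not kept are resampled uniformly. The pair $(x,x^+)$ consists of two independent views of a draw from $\gD$. All class means vanish. Under $\mathbb P_i$, we have $\Disc(f_i)=\pi\theta R$, and every other member of $\gF$ has zero discrepancy. By (\ref{eq:chance}), all members have $\Lsup=\log(1+k)$.

Put $A_0=\cosh R^2-1$ and $\gamma=(1-e^{-R^2})/4\le R^2/4$. For an anchor with $j\ne0$, we have $\E[e^{a_1}\mid x]=1+\pi A_0/d$. Also $a_0=R^2\sigma_i\sigma_i^+$, where the sign $\sigma_i\sigma_i^+$ has mean $\theta$. An anchor with $j=0$ has loss $\log(1+k)$. Jensen's inequality over the negatives therefore gives
\[
\Lcon(f_i)-\log(1+k)\le\pi\Bigl(\frac{\phi(R^2)+\phi(-R^2)}2-\theta\,\frac{\phi(R^2)-\phi(-R^2)}2\Bigr)+\frac{\pi^2A_0}d.
\]
Direct calculation shows that
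\[
\frac{\phi(R^2)+\phi(-R^2)}2=\frac12\log\Bigl(1+\frac{2kA_0}{(1+k)^2}\Bigr)\le\frac{A_0}k,\qquad \phi(R^2)-\phi(-R^2)\ge R^2.
\]
If $\theta\ge4A_0/(kR^2)$, the bracket multiplying $\pi$ is thus at most $-\theta R^2/4$. If $\theta=1$, it equals $\phi(-R^2)$, which is at most $-\gamma$ by (\ref{eq:phi}). Let $\theta_0=\min\{1,4A_0/(kR^2)\}$. We have shown that
\begin{equation}\label{eq:signal}
\Lcon(f_i)\le\log(1+k)-\frac{\gamma\pi\theta}2\qquad\text{if }\theta_0\le\theta\le1\text{ and }\pi\le\frac{\gamma\theta d}{2A_0}.
\end{equation}

Now choose
\[
C_0=\min\Bigl\{\frac\gamma{2A_0},\frac\gamma{8R^2}\Bigr\},\quad p_R=\frac{8R^2}\gamma,\quad \theta=\max\bigl\{\theta_0,\sqrt\eps,(\eps/d)^{1/3}\bigr\},\quad \pi=\frac{C_0\eps}{\theta^2}.
\]
Then $\theta\le1$, $\pi\le C_0\le1$ and $\pi\le C_0\theta d$, so (\ref{eq:signal}) applies.

Let $\mathbb P_0$ be the same construction with $\theta=0$ and the same $\pi$. One tuple from $\mathbb P_i$ has density $1+\theta\sigma_i\sigma_i^+\mathbb I(j\ne0)$ relative to $\mathbb P_0$. Its Kullback--Leibler divergence is at most its $\chi^2$ divergence, which is $\pi\theta^2$. By Fano's inequality, some $i$ satisfies
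\[
\mathbb P_i(\widehat f=f_i)\le\frac{M\pi\theta^2+\log2}{\log n}\le C_0+\frac1{p_R}\le\frac\gamma{4R^2}.
\]
For this $i$, we have $R\,\E\Disc(\widehat f)\le\gamma\pi\theta/4$. By (\ref{eq:signal}), the quantity in the theorem is at least
\[
\frac{\gamma\pi\theta}4=\frac{\gamma C_0}4\min\Bigl\{\frac\eps{\theta_0},\ \sqrt\eps,\ d^{1/3}\eps^{2/3}\Bigr\}.
\]
Finally, $1/\theta_0\ge kR^2/(4A_0)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:exponent}}

(i) Let $S=\min\{R,(dD/4)^{1/3}\}$. The range of $D$ ensures $S\ge D$. Put $\theta=D/S\le1$ and $\alpha=S^2/d\le\theta/4$. Let $x=(y,\sigma)$ with $\sigma$ uniform on $\{\pm1\}^d$ and independent of $y$, and let $f(x)=S\sigma/\sqrt d$. A view keeps $y$. It keeps each sign independently with probability $\sqrt\theta$ and otherwise resamples it.

Then $\nu(x)=\theta f(x)$ has norm $D$ for every $x$. Using $\cosh^2\alpha\le e^{\alpha^2}$, and $\tanh\alpha\ge3\alpha/4$ for $\alpha\le1/4$, we obtain
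\[
\E e^{a_1-a_0}=\bigl(\cosh^2\alpha\cdot(1-\theta\tanh\alpha)\bigr)^d\le e^{-d\theta\alpha/2}=e^{-SD/2}\le e^{-m/4}.
\]
Jensen's inequality gives $\Lcon(f)\le\log(1+ke^{-m/4})$. The two claimed inequalities follow from (\ref{eq:chance}) and (\ref{eq:phi}).

(ii) Use the construction of Theorem~\ref{thm:lower} with $n=d=\theta=1$ and $\pi=D/R\le C_0$. Then $\Disc(f_1)=D$, and (\ref{eq:signal}) gives a gap of at least $\gamma D/(2R)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:necessity}}

Let $x=x^+=y\in\{1,2,3\}$, so that every representation has zero discrepancy. For two distinct reals $v,v'$ and $i\in\{1,2\}$, let $f_i$ equal $v$ on class $i$ and $v'$ elsewhere. Consider the two priors $(\frac13\pm\tau,\frac13\mp\tau,\frac13)$ with $\tau=1/(12\sqrt M)$. The event $f_i(x)=f_i(x_1^-)$ has probability $\pi_i=\rho_i^2+(1-\rho_i)^2$. We have $|\pi_1-\pi_2|=4\tau/3$, and the two priors order $\pi_1$ and $\pi_2$ oppositely.

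The sample consists of $2M$ independent labels. The Kullback--Leibler divergence between its two laws is $4M\tau\log\frac{1+3\tau}{1-3\tau}\le32M\tau^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the priors, the selected index $\hat\imath$ therefore has the larger $\pi_i$ with probability at least $1/4$. For that prior,
\begin{equation}\label{eq:selection}
\E\pi_{\hat\imath}-\min_i\pi_i\ge\frac1{36\sqrt M}.
\end{equation}

For (i) and (ii), take $v=R$ and $v'=-R$. On the event $f_i(x)=f_i(x_1^-)$, exchanging the two labels reverses the margin of any probe. Both losses are convex and nonnegative, so $\Lsup(f_i)\ge\pi_i\psi(0)$. For InfoNCE, $\psi(0)=\log2$ and $\Lcon(f_i)\le\pi_i\log2+e^{-2R^2}$. For the hinge loss with $R\ge1$, $\psi(0)=1$ and $\Lcon(f_i)=\pi_i$. Both claims follow from (\ref{eq:selection}) and $36/\log2<52$.

For (iii), let $X\in(1,2)$ solve $X^3=X+2$. Take $v=\sqrt{\log X}$ and $v'=2v<2$. The risk of a probe without intercepts is a sum over pairs of classes. A pair with equal features contributes least when its two weights agree. A pair $c,c'$ with features $v,2v$ contributes $\rho_c\rho_{c'}J(w_{c'}-w_c)$, where
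\[
J(s)=\log(1+e^{vs})+\log(1+e^{-2vs}).
\]
This function is strictly convex, and $J'(v)=v\bigl(\frac X{1+X}-\frac2{1+X^2}\bigr)=0$. Thus the mean classifier minimizes every term at once, and
\[
\Lsup^0(f_i)=\Lcon(f_i)=\pi_i\log2+(1-\pi_i)\frac{J(v)}2.
\]
Since $J(v)<J(0)=2\log2$, the claim follows from (\ref{eq:selection}) with $C=(\log2-J(v)/2)/36$. \qed

\begin{thebibliography}{15}

\bibitem[Audibert(2007)]{audibert2007}
J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NeurIPS}, 2007.

\bibitem[Bao et~al.(2022)]{bao2022}
H.~Bao, Y.~Nagano, and K.~Nozawa. On the surrogate gap between contrastive and supervised losses. \emph{ICML}, 2022.

\bibitem[HaoChen et~al.(2021)]{haochen2021}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.

\bibitem[Juditsky et~al.(2008)]{juditsky2008}
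A.~Juditsky, P.~Rigollet, and A.~B. Tsybakov. Learning by mirror averaging. \emph{Annals of Statistics}, 36(5), 2008.

\bibitem[Kanade et~al.(2022)]{kanade2022}
V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

\bibitem[Lei et~al.(2023)]{lei2023}
Y.~Lei, T.~Yang, Y.~Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. \emph{ICML}, 2023.

\bibitem[Li et~al.(2026)]{li2026}
Y.~Li, X.~Wei, T.~Yang, and Y.~Ying. Statistical consistency and generalization of contrastive representation learning. \emph{ICML}, 2026. arXiv:2605.02116.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[Saunshi et~al.(2019)]{saunshi2019}
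N.~Saunshi, O.~Plevrakis, S.~Arora, M.~Khodak, and H.~Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. \emph{ICML}, 2019.

\bibitem[van den Oord et~al.(2018)]{oord2018}
A.~van den Oord, Y.~Li, and O.~Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

\bibitem[Wang et~al.(2026)]{wang2026}
J.~Wang, Q.~Ma, X.~Zhou, G.~Hu, H.~Li, and X.~Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

\bibitem[Wang et~al.(2022)]{wang2022}
Y.~Wang, Q.~Zhang, Y.~Wang, J.~Yang, and Z.~Lin. Chaos is a ladder: A new theoretical understanding of contrastive learning via augmentation overlap. \emph{ICLR}, 2022.

\bibitem[Whiteley(2026)]{whiteley2026}
N.~Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

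\bibitem[Zhang et~al.(2025)]{zhang2025}
Q.~Zhang, Y.~Wang, and Y.~Wang. An augmentation overlap theory of contrastive learning. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[Zou et~al.(2026)]{zou2026}
J.~Zou, J.~Chen, A.~\"Ozg\"ur, and J.~Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

\end{thebibliography}

\end{document}
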